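# A short proof of the tolerance bound for the multiobjective set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** For the multiobjective set covering problem (MOSCP) with positive costs and at least two objectives, Weerasena and Wiecek bound the error of a greedy algorithm guided by a positive weight vector. In this note, a short and self-contained proof of their bound is given, with the logarithm in the bound understood as the natural one. The proof consists of one comparison of cost coefficients and one estimate added over the iterations. It also shows that the bound holds relative to every feasible solution and that, in each objective, the smallest weight may be replaced by the weight of that objective. As a consequence, a single run of the algorithm represents the entire weak Pareto set within their tolerance.

**Keywords** Set covering · Greedy algorithm · Tolerance function · Weak Pareto set · Max-ordering

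## 1 Introduction

The Pareto set of a multiobjective combinatorial optimization problem may be exponentially large, and its individual elements may be hard to compute. Approximations of guaranteed quality are therefore of interest. Papadimitriou and Yannakakis [7] measure this quality by a multiplicative factor, and Vanderpooten et al. [9] replace the factor with a more general tolerance function. This note concerns the multiobjective set covering problem (MOSCP), in which $m$ items are to be covered by sets that carry $p\ge 2$ positive costs each.

For the single objective set covering problem (SOSCP), the greedy algorithm achieves the factor $1+\ln m$. Johnson [5], Lovász [6] and Stein [8] treat unit costs, and Chvátal [3] treats general costs. Vazirani [10] presents a proof that assigns a price to every item. Williamson and Shmoys [12, Sect. 1.6] instead bound the cost of each iteration by the fraction of the remaining items that it covers, multiplied by the optimal cost.

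For a fixed number of objectives, Glaßer et al. [4] and Bazgan et al. [2] approximate the Pareto set of a minimization problem by approximately solving many weighted-sum problems. Weerasena and Wiecek [11] study a single run of a greedy algorithm for the MOSCP with a positive weight vector $\lambda$. Their main result [11, Theorem 1] compares its output $\bar x$ with an optimal solution $x^*$ of the weighted-max-ordering problem:

$$
z(\bar x)\le \frac{(1+\ln m)\,\delta}{\lambda_{\min}}\,z(x^*). \tag{1.1}
$$

Here $z$ is the vector of objectives, $\lambda_{\min}$ is the smallest weight, and $\delta$ is the constant defined in (2.3). Their proof, the only one we are aware of, assigns a price vector to every item. A lemma bounds these vectors through a case analysis and a separate vector inequality for each objective that may attain a maximum. A corollary then converts the prices back into costs.

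The purpose of this note is to prove (1.1) directly, in a somewhat stronger form and without invoking any earlier result. The simplification comes from the inequality $\lambda_r c_j^r\le\delta c_j^q$ between the costs of one set in any two objectives. It makes it irrelevant which objective determines a greedy choice, so that one objective can be fixed throughout the proof.

We claim no novelty for the counting that follows. It adapts the iteration-by-iteration argument presented in [12] and uses the usual comparison of a sum with an integral. It is also folklore that greedy choices which are best only up to some factor lose just that factor in the final bound.

Section 2 fixes the notation. Section 3 contains the algorithm and the complete proof. Two examples are worked out in Sect. 4, and Sect. 5 compares the proof with the alternatives.

## 2 Problem formulation

Let $E$ be a set of $m\ge1$ items, and let $S_j$, $j\in J=\{1,\dots,n\}$, be subsets of $E$ whose union is $E$. The set $S_j$ has a cost $c_j^q>0$ in objective $q=1,\dots,p$, where $p\ge2$. Covers are identified with the elements of

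$$
X=\Big\{x\in\{0,1\}^n:\ \bigcup_{j:\,x_j=1}S_j=E\Big\},
$$

and the MOSCP is the problem

$$
\min_{x\in X}\ z(x)=\big(z_1(x),\dots,z_p(x)\big),\qquad z_q(x)=\sum_{j\in J}c_j^q x_j. \tag{2.1}
$$

These assumptions are in force throughout the note.

### 2.1 Preliminaries and basic definitions

An inequality between vectors is understood to hold in every component, and $\mathcal R^p_>$ denotes the set of vectors with $p$ positive components.

**Definition 1** A solution $x\in X$ is *weakly efficient* if no $x'\in X$ satisfies $z(x')<z(x)$. The outcomes $z(x)$ of such solutions form the *weak Pareto set*.

For $\lambda\in\mathcal R^p_>$, the *weighted-max-ordering problem* is

$$
\min_{x\in X}\ \max_{q=1,\dots,p}\lambda_q z_q(x). \tag{2.2}
$$

### 2.2 Approximation

The following notions are taken from [9, 11].

**Definition 2** A map $t:\mathcal R^p\to\mathcal R^p$ is a *tolerance function* if, on $z(X)$, it preserves the order $\le$ and satisfies $y\le t(y)$. A set $R\subseteq z(X)$ is a *$t$-representation* of the weak Pareto set if every weak Pareto point $y$ admits some $y'\in R$ with $y'\le t(y)$.

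Write $c^q_{\min}=\min_j c_j^q$, $c^q_{\max}=\max_j c_j^q$ and $\lambda_{\min}=\min_q\lambda_q$. The constant introduced in [11] is

$$
\delta=\delta(\lambda)=\max_{\substack{q,r=1,\dots,p\\ q\ne r}}\ \lambda_r\left\lceil \frac{c^r_{\max}}{c^q_{\min}}\right\rceil, \tag{2.3}
$$

and the associated tolerance function is

$$
t_\lambda(y)=\frac{(1+\ln m)\,\delta(\lambda)}{\lambda_{\min}}\;y. \tag{2.4}
$$

The theorem in [11] is written with $\log m$. Its proof uses $1+\frac12+\dots+\frac1m\le1+\log m$, and we accordingly take the natural logarithm. The statement for base 2 follows from this one, while Example 1 shows that the statement for base 10 is false.

## 3 Approximating the Pareto points of the MOSCP

In this section a weight vector $\lambda\in\mathcal R^p_>$ is given. We first describe the selection rule and then bound the cost of the cover that it produces.

### 3.1 Cost effectiveness

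Let $U\subseteq E$ be the set of items not yet covered. In [11], a set $S_j$ that meets $U$ is assigned the vector with components $\lambda_r c_j^r/|S_j\cap U|$, $r=1,\dots,p$. Sets are ranked by the largest component of this vector, which is

$$
\alpha_j(U)=\frac{\max_r\lambda_r c_j^r}{|S_j\cap U|}. \tag{3.1}
$$

The numerator is the worst-case cost familiar from min-max optimization (see the survey [1]). The next lemma contains all that we need to know about $\delta$.

**Lemma 1** *For all $j\in J$ and all $q,r\in\{1,\dots,p\}$, we have $\lambda_r c_j^r\le\delta c_j^q$.*

*Proof* If $r\ne q$, then $\lambda_r c_j^r/c_j^q\le\lambda_r c^r_{\max}/c^q_{\min}\le\delta$. If $r=q$, the claim is $\lambda_r\le\delta$. This holds because $p\ge2$, so that some term in (2.3) is $\lambda_r$ times a positive integer. $\square$

### 3.2 Algorithm

The algorithm of [11] can be stated as follows.

**Algorithm 1** (Weerasena and Wiecek)

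1. Set $U=E$ and $\bar x=0$.
2. While $U\neq\emptyset$: among the sets that meet $U$, select a set $S_g$ with the smallest value $\alpha_g(U)$, put $\bar x_g=1$, and replace $U$ by $U\setminus S_g$.
3. Return $\bar x$.

We omit the item prices recorded in [11], since they do not influence the selection. We allow any rule for breaking ties and do not require the weights to sum to one. Every iteration covers a new item, so the algorithm stops with $\bar x\in X$, and no set is selected twice.

**Theorem 1** *Consider an MOSCP with $p\ge2$ objectives and positive costs, and let Algorithm 1 return $\bar x$ for $\lambda\in\mathcal R^p_>$. Then*

$$
\lambda_q z_q(\bar x)\le(1+\ln m)\,\delta\,z_q(x)\qquad\text{for all }x\in X\text{ and }q=1,\dots,p. \tag{3.2}
$$

*In particular, (1.1) holds for every optimal solution $x^*$ of problem (2.2).*

*Proof* Fix $x$ and $q$. Consider an iteration that starts with the uncovered set $U$, selects $S_g$, and lowers the number of uncovered items from $u$ to $v$. Put $\alpha=\alpha_g(U)$. By the minimality of $\alpha$ and Lemma 1,

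$$
\alpha\,|S_j\cap U|\le\max_r\lambda_r c_j^r\le\delta c_j^q\qquad\text{for all }j\in J,
$$

where the first inequality is trivial if $S_j\cap U=\emptyset$. The sets with $x_j=1$ cover $U$, so adding over them gives $\alpha u\le\delta z_q(x)$. Since $|S_g\cap U|=u-v$, and $\max\{1,s\}\le u$ for $s\in[v,u]$, it follows from (3.1) that

$$
\lambda_q c_g^q\ \le\ \alpha\,(u-v)\ \le\ \delta z_q(x)\,\frac{u-v}{u}\ \le\ \delta z_q(x)\int_v^u\frac{ds}{\max\{1,s\}}.
$$

The intervals $[v,u]$ of the successive iterations subdivide $[0,m]$. Adding over the iterations therefore yields

$$
\lambda_q z_q(\bar x)\le\delta z_q(x)\int_0^m\frac{ds}{\max\{1,s\}}=(1+\ln m)\,\delta\,z_q(x).
$$

This is (3.2). Taking $x=x^*$ and using $\lambda_q\ge\lambda_{\min}$ gives (1.1). $\square$

In [11, Corollary 2], each weakly efficient solution is approximated by a run whose weight vector depends on that solution. Because $x$ is arbitrary in (3.2), one run is enough.

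**Corollary 1** *Let $\lambda\in\mathcal R^p_>$, and let $\bar x$ be returned by Algorithm 1 either for $\lambda$ or for the equal weights $\lambda^0=(1/p,\dots,1/p)$. Then $\{z(\bar x)\}$ is a $t_\lambda$-representation of the weak Pareto set.*

*Proof* For a run with $\lambda$, Theorem 1 gives $z(\bar x)\le t_\lambda(z(x))$ for all $x\in X$. For a run with $\lambda^0$, it gives $z(\bar x)\le t_{\lambda^0}(z(x))$. Moreover, $t_{\lambda^0}(z(x))\le t_\lambda(z(x))$, since

$$
\frac{\delta(\lambda^0)}{\lambda^0_{\min}}=\max_{q\ne r}\left\lceil\frac{c^r_{\max}}{c^q_{\min}}\right\rceil\le\max_{q\ne r}\frac{\lambda_r}{\lambda_{\min}}\left\lceil\frac{c^r_{\max}}{c^q_{\min}}\right\rceil=\frac{\delta(\lambda)}{\lambda_{\min}}.\qquad\square
$$

## 4 Numerical examples

The theoretical factors reported in [11, Sect. 4] are evaluated with decimal logarithms. The first example, a standard bad instance for the greedy algorithm of the kind introduced in [5], shows that (1.1) does not hold in general with that base.

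*Example 1* Arrange $m=254$ items in two rows and 127 columns, and divide the columns into seven blocks of widths $64,32,\dots,1$. The available sets are the two rows and the seven blocks. Let $p=2$, let all costs be 1, and let $\lambda=(\frac12,\frac12)$, so that $\delta/\lambda_{\min}=1$.

When exactly the $k$ narrowest blocks remain uncovered, the widest of them contains $2^k$ uncovered items, whereas each row contains $2^k-1$. Algorithm 1 therefore selects all seven blocks. The two rows form an optimal solution of (2.2). In both objectives the ratio is $7/2$, which exceeds $1+\log_{10}254\approx3.40$.

The second example illustrates the gain from replacing $\lambda_{\min}$ with $\lambda_q$.

*Example 2* According to [11], the instance 2scp11A has $m=10$, $c^1_{\min}=2$, $c^2_{\min}=3$ and $c^1_{\max}=c^2_{\max}=100$. For $\lambda=(0.98,0.02)$ we obtain $\delta=\max\{0.98\cdot34,\ 0.02\cdot50\}=33.32$. Inequality (1.1) gives the factor $1666\,(1+\ln10)$ in both objectives. Inequality (3.2) keeps this factor in the second objective and lowers it to $34\,(1+\ln10)$ in the first.

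## 5 Discussion

We have derived the bound of Weerasena and Wiecek from a comparison of cost coefficients, one sum over a cover, and one sum over the iterations. The price vectors, the case analysis on the sets of an optimal cover, and the link between problem (2.2) and weak efficiency, all used in [11], are not needed.

One could also combine Lemma 1 with Chvátal's theorem for the auxiliary costs $\max_r\lambda_rc_j^r$. That would leave the counting to the cited theorem, whereas the proof above carries it out in full, without an auxiliary SOSCP or harmonic numbers. Some argument for the single objective case is unavoidable: for unit costs and equal weights, (1.1) is exactly the classical bound $1+\ln m$ for the greedy algorithm. In our proof, the passage to arbitrary positive costs and weights requires only Lemma 1.

Finally, it is asked in [11, Sect. 5] how weight vectors should be constructed so that the algorithm represents the whole weak Pareto set. For the tolerance functions (2.4), Corollary 1 shows that the single vector of equal weights suffices. This also helps to explain why these tolerances are conservative: they are wide enough for one cover to approximate all the others. The corollary makes no claim about smaller tolerances, for which methods using many weight vectors, such as those of [2, 4], remain appropriate.
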